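\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ht}{\mathsf{P}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Polarization on Nonabelian and Disconnected\\ Compact Metrizable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a multilevel polarization theorem for Ar{\i}kan's transform on every compact metrizable group. For each memoryless source with finite conditional differential entropy and each $\beta<1/2$, all but an $O((\log N)^{-1/2})$ fraction of the $N$ transformed symbols are, given the past and the side information, within entropic distance $2^{-N^\beta}$ of being uniform on a known coset of an open subgroup. This order is attained if and only if the conditional laws of the source are not almost surely invariant under the identity component. On a compact connected simple Lie group, such as $SO(3)$, we find the exact asymptotic fraction of indices whose distance exceeds a fixed threshold. It depends only on the dimension of the group and the conditional entropy of the source.
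\end{abstract}

\section{Introduction}

Let $Y_1,\ldots,Y_N$, with $N=2^n$, be independent and identically distributed (i.i.d.) elements of a group. Ar{\i}kan's transform~\cite{A09,A10} turns them into a string $U^N$ by repeatedly replacing a pair $(y_1,y_2)$ with $(y_1y_2,y_2)$. When the group has prime order, almost every $U_i$ is either nearly determined by $U_1^{i-1}$ or nearly uniform given it~\cite{A10,STA}, and the fraction of exceptions is polynomially small in $N$~\cite{GX,GV,BGNRS}. On other finite groups $U_i$ may also be nearly uniform on a coset of a subgroup. This \emph{multilevel} polarization was established, for channels with uniform inputs, by Park and Barg~\cite{PB}, Sahebi and Pradhan~\cite{SP}, and Nasser and Telatar~\cite{NT}.

Continuous alphabets were discussed by Ar{\i}kan~\cite{A21}, and Gaussian limits on the real line were obtained in~\cite{MYYZ}. The work closest to ours is that of Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{SGKW}. For a finite-entropy source on a compact metrizable group that is \emph{connected} and \emph{abelian}, they show that the fraction of conditional entropies at a fixed distance from zero is $O((\log N)^{-1/12})$. Their simulations suggest a true rate near $1/\log N$.

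We remove both hypotheses on the group and determine the rate. For any finite-entropy source on a compact metrizable group, Theorem~\ref{thm:main} shows that the polarization levels are given by open subgroups, and that the unpolarized fraction is
\begin{equation}
O\left(\frac{1}{\sqrt{\log N}}\right),
\end{equation}
even when the fixed threshold is lowered to $2^{-N^\beta}$ with $\beta<1/2$. Theorem~\ref{thm:dich} identifies the sources for which this order is exact. In the setting of~\cite{SGKW} these are all the sources that are not conditionally uniform, so the rate $1/\log N$ never occurs there. Theorem~\ref{thm:simple} gives the leading constant, at a fixed threshold, on compact connected simple Lie groups.

Noncommutativity has a visible effect. On a disconnected nonabelian group, the process can linger near a subgroup that is not normal. This produces a transient term in Theorem~\ref{thm:main}, and Section~\ref{s:ex} shows that the term cannot be dropped.

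The entropy-jump inequality used in~\cite{SGKW} fails in the presence of proper open subgroups. The next section describes the inequalities that take its place. Logarithms are natural unless a base is shown.

\section{Entropy Jumps on Compact Groups}\label{s:jumps}

Throughout, $G$ is a compact metrizable group with Haar probability measure $\mu$ and identity component $G^\circ$. The entropy of a $G$-valued random variable $A$ is $h(A)=-D(P_A\|\mu)\le0$, and $H$ denotes Shannon entropy. We use freely that $h$ is upper semicontinuous under weak convergence, and that $h(AB)\ge\max\{h(A),h(B)\}$ for independent $A,B$. If $S$ is a closed subgroup or a set of positive measure, $\xi_S$ is uniform on $S$ and independent of everything else. The normalizer of a subgroup $K$ is $\Nm(K)$.

\begin{definition}[Sources and their jumps]
A \emph{source} is a pair $W=(X,Y)$, with $X$ in a standard Borel space and $Y$ in $G$, such that $I(W):=-h(Y|X)<\infty$. From two independent copies we form
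\begin{equation}
W^-=\big((X_1,X_2),\,Y_1Y_2\big),\qquad W^+=\big((X_1,X_2,Y_1Y_2),\,Y_2\big).
\end{equation}
The \emph{jump} of $W$ is $\Delta(W)=I(W)-I(W^-)\ge0$.
\end{definition}

The map $(y_1,y_2)\mapsto(y_1y_2,y_2)$ preserves $\mu\otimes\mu$, so $I(W^\pm)=I(W)\pm\Delta(W)$. For an open subgroup $K$, put
\begin{equation}
a_K(W)=H(YK\,|\,X),\qquad
b_K(W)=h(Y\xi_K|X)-h(Y|X)=D(P_{X,Y}\|P_{X,Y\xi_K}).
\end{equation}
The first quantity is the uncertainty about the coset $YK$. The second measures nonuniformity within it, and makes sense for every closed subgroup. For open $K$ we have $h(Y\xi_K|X)=a_K(W)+\log\mu(K)$, and hence
\begin{equation}\label{eq:level}
I(W)=\log[G:K]-a_K(W)+b_K(W).
\end{equation}

On a connected abelian group, Gavalakis \emph{et al.}~\cite[Theorem~2.10]{GKSW} show that a small jump forces near-uniformity. They build on the inverse theorem of Green, Manners and Tao~\cite{GMT} for discrete abelian groups. Blachar~\cite{Bl} treats bounded jumps on unimodular groups, with approximate subgroups in the conclusion. We need a version for all compact groups that allows side information and controls the normalizer.

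\begin{lemma}\label{lem:inverse}
For every $\eta>0$ there is $\delta>0$, independent of $G$, with the following property. If $\Delta(W)\le\delta$, then some open subgroup $K$ satisfies $a_K(W)+b_K(W)\le\eta$ and $\Pr(Y\in\Nm(K))\ge1-\eta$.
\end{lemma}

Close to a coset we use two contraction estimates. They are forms of the ``suction at the ends'' of B{\l}asiok \emph{et al.}~\cite{BGNRS} (see also~\cite{GV}), with constants that do not depend on the group.

\begin{lemma}\label{lem:suction}
(i) If $A,B$ are independent, $G$-valued and of finite entropy, then $|h(AB)|\le100\,|h(A)|\,|h(B)|$.

(ii) If $(X_1,A_1),(X_2,A_2)$ are i.i.d., with $A_1,A_2$ in a finite group and $a=H(A_1|X_1)\le2^{-16}$, then
\[
H(A_2|A_1A_2,X_1,X_2)\le a/4 .
\]
\end{lemma}

On $\mathbb R^d$, the entropy power inequality~\cite{Stam,Blachman} gives a jump of at least $\frac d2\log2$. Kesal~\cite{Kesal} proves sharp asymptotic analogues on the circle. Our last inequality recovers the Euclidean constant on a \emph{simple group}, by which we mean a compact connected Lie group with simple (in particular, nonabelian) Lie algebra. It requires the marginal law of $Y$ to be nearly uniform, which the polar recursion will ensure.

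\begin{lemma}\label{lem:sharp}
Let $G$ be a simple group of dimension $d$. Along any sequence of sources $W=(X,Y)$ for which $I(W)\to\infty$ and $P_Y\to\mu$ in total variation, $\liminf\Delta(W)\ge\frac d2\log2$.
\end{lemma}

The three lemmas are proved in Section~\ref{s:lemmas}.

\section{Main Results}\label{s:main}

Fix a source $W=(X,Y)$, write $I_0=I(W)$, and take $N=2^n$ independent copies $(X^N,Y^N)$. The polar transform $U^N$ of $Y^N$ is defined recursively. For $N=1$ it is the identity. If $A^{N/2}$ and $B^{N/2}$ are the transforms of the two halves of $Y^N$, then
\begin{equation}\label{eq:transform}
U_{2j-1}=A_jB_j,\qquad U_{2j}=B_j .
\end{equation}
For abelian $G$ this is the transform of~\cite{A10,SGKW}. Let $W^{(i)}=((X^N,U_1^{i-1}),U_i)$, and define
\begin{equation}
\gamma(W)=\inf_{K\text{ open}}\{a_K(W)+b_K(W)\},\qquad
F_n(\epsilon)=\frac{|\{i:\gamma(W^{(i)})>\epsilon\}|}{N}.
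\end{equation}
By~\eqref{eq:level}, $\gamma(W^{(i)})$ bounds the distance from $-h(U_i|U_1^{i-1},X^N)$ to the set of levels $\log[G:K]$. A connected group has no proper open subgroup, so in that case $\gamma(W^{(i)})=-h(U_i|U_1^{i-1},X^N)$, the quantity studied in~\cite{SGKW}.

Let $\nu_k$ be the law of a product of $2^k$ independent copies of $Y$. Call $k\ge0$ \emph{exceptional} if $\frac34<\nu_k(\Nm(K))<1$ for some open subgroup $K$, and let $\kappa$ be the number of exceptional $k$.

\begin{theorem}\label{thm:main}
For each $\beta\in(0,\frac12)$ there are $C,c>0$, depending only on $\beta$, such that for every compact metrizable group, every source on it and every $n\ge1$,
\begin{equation}\label{eq:main}
F_n\big(2^{-N^\beta}\big)\le\frac{C I_0}{\sqrt n}+C\,2^\kappa N^{-c}.
\end{equation}
The number $\kappa$ is always finite. It is zero if $G$ is abelian, if $G$ is connected, or if $P_Y=\mu$.
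\end{theorem}

We do not evaluate $C$ and $c$. Call $W$ \emph{flat} if $b_{G^\circ}(W)=0$, that is, if almost every conditional law $P_{Y|X=x}$ is invariant under translation by $G^\circ$.

\begin{theorem}\label{thm:dich}
Fix a source on a compact metrizable group, $\epsilon>0$ and $\beta\in(0,\frac12)$.

(i) If the source is not flat, then $F_n(\epsilon)$ and $F_n(2^{-N^\beta})$ are both $\Theta(n^{-1/2})$.

(ii) If it is flat, then $F_n(2^{-N^\beta})=o(n^{-1/2})$. If in addition $G/G^\circ$ is finite, then $F_n(2^{-N^\beta})=O(N^{-c'})$ for some $c'>0$ depending only on $\beta$ and $[G:G^\circ]$.
\end{theorem}

\begin{theorem}\label{thm:simple}
For every source on a simple group of dimension $d$ and every fixed $\epsilon>0$,
\begin{equation}
\lim_{n\to\infty}\sqrt n\,F_n(\epsilon)=\sqrt{\frac8\pi}\;\frac{-h(Y|X)}{d\log2}.
\end{equation}
\end{theorem}

Beyond finite conditional entropy, none of these results assumes any regularity of the densities.

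\section{Proofs}

\subsection{The process on the tree}

Let $\zeta_1,\zeta_2,\ldots$ be independent fair signs, and set $W_0=W$ and $W_{j+1}=W_j^{\zeta_{j+1}}$. Up to a relabeling of the side information, $W_n$ is $W^{(i)}$ for a uniformly chosen $i$. Thus $F_n(\epsilon)=\Pr(\gamma(W_n)>\epsilon)$. With $I_j=I(W_j)$ and $\Delta_j=\Delta(W_j)$ we have
\begin{equation}
I_{j+1}=I_j+\zeta_{j+1}\Delta_j ,
\end{equation}
so $(I_j)$ is a nonnegative martingale and has an almost sure limit $I_\infty$. The symbol of $W_j$ has law $\nu_k$, where $k$ is the number of minus signs among $\zeta_1,\ldots,\zeta_j$.

An open subgroup $K$ is \emph{admissible} for $W$ if $Y\in\Nm(K)$ almost surely. Then $\bar Y=YK$ lies in the finite group $\Nm(K)/K$, and $K$ is also admissible for $W^\pm$. Writing $P(\cdot|X)$ for the conditional law of $\bar Y$, define the Bhattacharyya sum
\begin{equation}
z_K(W)=E\sum_{v\ne v'}\sqrt{P(v|X)P(v'|X)}=E\Big[\Big(\sum_v\sqrt{P(v|X)}\Big)^2\Big]-1 .
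\end{equation}

\begin{lemma}\label{lem:step}
Let $K$ be admissible for $W$ and let $q=[G:K]$. Write $a,b,z$ for $a_K,b_K,z_K$ at $W$, and $a^\pm,b^\pm,z^\pm$ for their values at $W^\pm$. Then
\begin{gather}
a^-+a^+\le2a,\qquad b^-+b^+\le2b,\label{eq:super}\\
b^-\le100\,b^2,\qquad a^+\le a/4\ \text{ if } a\le2^{-16},\label{eq:contract}\\
a\le z\le2\sqrt{qa}+qa,\qquad z^-\le2z+z^2,\qquad z^+\le z^2.\label{eq:z}
\end{gather}
\end{lemma}

\begin{proof}
We have $a^-=H(\bar Y_1\bar Y_2|X_1,X_2)$ and $a^+\le H(\bar Y_2|\bar Y_1\bar Y_2,X_1,X_2)$. The chain rule and Lemma~\ref{lem:suction}(ii) give both claims about $a^\pm$. By~\eqref{eq:level}, $b^-+b^+-2b=a^-+a^+-2a$, which completes~\eqref{eq:super}.

The number $b$ is the mean divergence of $P_{Y|X,\bar Y}$ from the uniform law on $\bar Y$. By convexity, the corresponding expression for $b^-$ can only grow if we condition on $(\bar Y_1,\bar Y_2)$ as well. Given $X_1,X_2,\bar Y_1,\bar Y_2$, write $Y_1=g_1A_1$ and $Y_2=A_2g_2$, with $g_1,g_2\in\Nm(K)$ fixed and $A_1,A_2$ independent in $K$. Then $Y_1Y_2=g_1A_1A_2g_2$. Applying Lemma~\ref{lem:suction}(i) in the group $K$ and averaging gives $b^-\le100b^2$.

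For a law $P$ on at most $q$ points, $H(P)\le2\log\sum_v\sqrt{P(v)}$ and $1-\max P\le H(P)$. The latter gives $\sum_v\sqrt{P(v)}\le1+\sqrt{qH(P)}$. These facts and Jensen's inequality prove the first part of~\eqref{eq:z}. Subadditivity of the square root gives $1+z^-\le(1+z)^2$. Finally, by concavity, $z^+$ can only grow if the side information $Y_1Y_2$ is reduced to $\bar Y_1\bar Y_2$. With $P_j=P(\cdot|X_j)$, this yields
\[
z^+\le E\sum_{v\ne v'}\sqrt{P_2(v)P_2(v')}\sum_u\sqrt{P_1(uv^{-1})P_1(uv'^{-1})}\le z^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that few steps have a large jump or an exceptional marginal, and that every other step contracts a potential.

\paragraph{Upper bound on the number of large jumps}
For $\delta>0$ let $T_\delta=|\{j\ge0:\Delta_j>\delta\}|$. For $s>0$, the process $e^{-sI_n}\prod_{j<n}(\cosh s\Delta_j)^{-1}$ is a martingale with values in $[0,1]$. Letting $n\to\infty$,
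\begin{equation}\label{eq:laplace}
e^{-sI_0}\le E\big[e^{-sI_\infty}(\cosh s\delta)^{-T_\delta}\big].
\end{equation}
Given $u\ge1$, take $s=\sqrt2/(\delta\sqrt u)$, so that $(\cosh s\delta)^u\ge(1+1/u)^u\ge2$. The right side of~\eqref{eq:laplace} is then at most $E[e^{-sI_\infty};T_\delta<u]+\frac12\Pr(T_\delta\ge u)$. Rearranging,
\begin{equation}\label{eq:T}
\Pr(T_\delta\ge u)\le2sI_0-2E\big[1-e^{-sI_\infty};\,T_\delta<u\big]\le\frac{3I_0}{\delta\sqrt u}.
\end{equation}
In particular $T_\delta<\infty$ almost surely. For later use, the $[0,1]$-valued submartingale $e^{-I_j}$ has drift $e^{-I_j}(\cosh\Delta_j-1)$, so for every $L$,
\begin{equation}\label{eq:low}
E\,|\{j:\Delta_j>\delta,\ I_j\le L\}|\le\frac{e^L}{\cosh\delta-1}.
\end{equation}
From now on, $\delta_0$ is the absolute constant given by Lemma~\ref{lem:inverse} for $\eta=2^{-18}$, and $T=T_{\delta_0}$.

\paragraph{Upper bound on the time spent at exceptional marginals}
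If $G$ is abelian or connected, every open subgroup is normal. If $P_Y=\mu$, every $\nu_k$ gives mass at most $\frac12$ to each proper open subgroup. In these cases $\kappa=0$.

In general, view $\nu_k$ as a source without side information. Its jump is $h(\nu_{k+1})-h(\nu_k)$, which tends to zero because $h(\nu_k)$ is nondecreasing in $[-I_0,0]$. By Lemma~\ref{lem:inverse}, $\gamma(\nu_k)\to0$. Now Pinsker's inequality and the bound $1-\max P\le H(P)$ show that, without side information,
\begin{equation}\label{eq:tv}
\min_g\|P_Y-P_{g\xi_K}\|_{\rm TV}\le a_K+\sqrt{b_K}.
\end{equation}
So for all large $k$, the law $\nu_k$ is within $\frac1{10}$ of the uniform law on a coset of an open subgroup.

Take such a $k$ and an open subgroup $M$, and put $r_j=1-\nu_j(M)$. Suppose $r_k<\frac14$. Then $M$ contains more than half of the coset, hence all of it, so $r_k\le\frac1{10}$. It follows that $r_{k+1}\le2r_k<\frac14$, and by induction $r_j\le\frac1{10}$ for all $j\ge k$. A product with exactly one factor in $M$ lies outside $M$, so $r_{j+1}\ge2r_j(1-r_j)\ge1.8\,r_j$ for these $j$. This forces $r_k=0$. Hence $k$ is not exceptional, and $\kappa<\infty$.

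Let $R$ be the number of times $j$ at which the number of minus signs so far is exceptional. It is a sum of $\kappa$ independent copies of a variable $\Gamma$ with $\Pr(\Gamma=i)=2^{-i}$, $i\ge1$. Since $E(4/3)^\Gamma=2$,
\begin{equation}\label{eq:R}
\Pr(R\ge u)\le2^\kappa(3/4)^u .
\end{equation}

\paragraph{A contracting potential}
Square-root potentials are standard for prime alphabets~\cite{BGNRS}. Here we also minimize over subgroups:
\begin{equation}
\Phi_j=\inf\Big\{\sqrt{a_K(W_j)}+\sqrt{b_K(W_j)}:\ K\text{ admissible for }W_j\Big\}.
\end{equation}
Clearly $\gamma(W_j)\le\Phi_j^2$, and the choice $K=G$ gives $\Phi_0\le\sqrt{I_0}$. Admissibility is inherited, so~\eqref{eq:super} makes $(\Phi_j)$ a supermartingale.

Call time $j$ \emph{good} if it is counted neither in $T$ nor in $R$. This is determined by $\zeta_1^j$. At a good time, the subgroup supplied by Lemma~\ref{lem:inverse} has a normalizer of probability above $\frac34$, and therefore of probability one. It is thus admissible, and $\Phi_j<2^{-8}$. Any $K$ that nearly attains the infimum then has $a_K,b_K\le2^{-16}$. By~\eqref{eq:super} and~\eqref{eq:contract}, each of these two numbers is multiplied by at most $\frac14$ for one sign and by at most $2$ for the other. Hence, at good times,
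\[
E[\Phi_{j+1}|\zeta_1^j]\le\lambda\Phi_j,\qquad\lambda:=0.96>\tfrac12\big(\tfrac12+\sqrt2\big).
\]
If $g_m$ counts the good times $j<m$, then $\lambda^{-g_m}\Phi_m$ is a supermartingale. Fix $\theta\in(0,\frac12)$. When $T<(1-2\theta)m$ and $R<\theta m$, we have $g_m\ge\theta m$. Markov's inequality and~\eqref{eq:R} give
\begin{equation}\label{eq:rough}
\Pr\big(\Phi_m\ge\lambda^{\theta m/2}\big)\le\Pr\big(T\ge(1-2\theta)m\big)+2^\kappa(3/4)^{\theta m}+\sqrt{I_0}\,\lambda^{\theta m/2}.
\end{equation}

\paragraph{Lowering the threshold}
We use the bootstrapping method of Ar{\i}kan and Telatar~\cite{AT}. All constants in this step depend only on $\beta$, and we may assume that $n$ is large. Take $m=\lceil(\frac12-\beta)n\rceil$, $\theta=\frac13$ and $c_1=\frac16\log(1/\lambda)$.

Condition on a value of $\zeta_1^m$ for which $\Phi_m<\lambda^{m/6}$ and $I_m\le c_1m$. Some admissible $K$ has $a_K,b_K\le\lambda^{m/3}$ at time $m$, and~\eqref{eq:level} gives $[G:K]\le e\lambda^{-m/6}$. Let $w_j$ be either $\min\{1,z_K(W_{m+j})\}$ or $\min\{1,100\,b_K(W_{m+j})\}$. By Lemma~\ref{lem:step}, $w_0\le3^{-c_2n}$ for some $c_2>0$. Moreover $w_{j+1}\le w_j^2$ for one fixed sign, and $w_{j+1}\le3w_j$ for the other. If $Q_j$ counts the squaring steps among the first $j$, induction gives
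\[
\log_3w_j\le2^{Q_j}(\Sigma-c_2n),\qquad\Sigma=\sum_{i\ge0}2^{-Q_i}.
\]
The variable $\Sigma/2$ is a convex combination of copies of $\Gamma$, so $E(4/3)^{\Sigma/2}\le2$. Also, $Q_{n-m}$ is binomial with mean $(\frac14+\frac\beta2)n+O(1)$, and $\frac14+\frac\beta2>\beta$. Outside an event whose probability is exponentially small in $n$, both choices of $w$ therefore have $\Sigma\le c_2n-1$ and $Q_{n-m}\ge\beta n+1$. In that case
\[
\gamma(W_n)\le z_K(W_n)+b_K(W_n)\le2\cdot3^{-2N^\beta}\le2^{-N^\beta}.
\]
Combining this with~\eqref{eq:rough} and $\sqrt{I_0}\le1+I_0$,
\begin{equation}\label{eq:master}
F_n\big(2^{-N^\beta}\big)\le\Pr(T\ge m/3)+\Pr(I_m>c_1m)+C(2^\kappa+I_0)N^{-c}.
\end{equation}
The first term is bounded by~\eqref{eq:T}, and the second is at most $I_0/(c_1m)$. This proves~\eqref{eq:main}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:dich}}

If $\chi$ is a continuous homomorphism of $G$ onto a compact group, write $\chi W=(X,\chi(Y))$. The node $(\chi W)_n$ is obtained from $W_n$ by applying $\chi$ to the symbol and to the earlier symbols in the side information. Data processing gives $I((\chi W)_n)\le I_n$.

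\paragraph{Flat sources}
Choose open normal subgroups $K_l$ decreasing to $G^\circ$, with quotient maps $\chi_l$. The martingale $I((\chi_lW)_n)$ is bounded, so
\[
EI_\infty\ge I(\chi_lW)=-h(Y\xi_{K_l}|X).
\]
Since $\xi_{K_l}\to\xi_{G^\circ}$ weakly, semicontinuity and Fatou's lemma give $EI_\infty\ge-h(Y\xi_{G^\circ}|X)=I_0$. Divide the first inequality in~\eqref{eq:T} by $s$ and let $u\to\infty$. Fatou's lemma shows that $\Pr(T\ge u)=o(u^{-1/2})$, and~\eqref{eq:master} gives the first claim in (ii).

If $G/G^\circ$ is finite, then $G^\circ$ is admissible, and $b_{G^\circ}=0$ at every node by~\eqref{eq:super}. Thus $I_j\le L:=\log[G:G^\circ]$ for all $j$. By~\eqref{eq:low}, the expected number of large jumps from any node onwards is at most an integer $C_L$ depending only on $L$. Markov's inequality, applied repeatedly, gives $\Pr(T\ge2C_Lk)\le2^{-k}$ for integers $k\ge1$. The second claim now follows from~\eqref{eq:master}.

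\paragraph{Lower bound on Lie groups}
Let $G$ be a compact Lie group of dimension $d\ge1$, possibly disconnected, and put $\sigma=\frac d2\log2$. Fix an $\Ad(G)$-invariant inner product on the Lie algebra, and orthonormal left-invariant vector fields $D_1,\ldots,D_d$. Let $Z_t$ be the position at time $t$ of the Brownian motion with generator $\sum D_i^2$, started at the identity. Its law is invariant under conjugation. The two-sided Gaussian bounds for the heat kernel~\cite{LY} give a constant $C_G$ such that
\begin{equation}\label{eq:heat}
\big|h(Z_t)+\tfrac d2\log^+(1/t)\big|\le C_G,\qquad t>0.
\end{equation}
Write $\Ht_tW=(X,YZ_t)$, with $Z_t$ independent of $W$. Then $I(\Ht_tW)\le\min\{I(W),-h(Z_t)\}$, and $I(\Ht_tW)\to I(W)$ as $t\to0$ by semicontinuity.

\begin{lemma}\label{lem:heat}
For $t>0$, $\;I((\Ht_tW)^-)=I(\Ht_{2t}(W^-))$ and $I((\Ht_tW)^+)\le I(\Ht_{t/2}(W^+))$.
\end{lemma}

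\begin{proof}
Let $Z_t'$ be an independent copy of $Z_t$. By conjugation invariance, we may replace $(Y_1Z_tY_2Z_t',\,Y_2Z_t')$ with $(Y_1Y_2Z_tZ_t',\,Y_2Z_t')$. This proves the equality.

Let $D_i'$ and $D_i''$ denote $D_i$ acting on the first and second coordinates of $G\times G$. Then
\begin{equation}\label{eq:square}
\sum_i(D_i')^2+\sum_i(D_i'+D_i'')^2=\tfrac12\sum_i(D_i'')^2+2\sum_i\big(D_i'+\tfrac12D_i''\big)^2 .
\end{equation}
This is a splitting into vertical and horizontal Laplacians in the sense of~\cite{BB}. Each of the four terms generates a left-invariant diffusion. Their positions at time $t$ are distributed as $(Z_t,e)$, $(Z_t',Z_t')$, $(e,Z_{t/2})$ and some pair $(\alpha,\alpha')$, respectively. On each side of~\eqref{eq:square} the first term is a Casimir operator, so it commutes with the second. Exponentiating in each finite-dimensional unitary representation of $G\times G$, we conclude that $(Z_tZ_t',Z_t')$ has the law of $(\alpha,Z_{t/2}\alpha')$, with $Z_{t/2}$ independent of $(\alpha,\alpha')$. Conditioning on $(\alpha,\alpha')$ now gives
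\[
h(Y_2Z_{t/2}\alpha'\,|\,Y_1Y_2\alpha,X_1,X_2)\ge h(Y_2Z_{t/2}\,|\,Y_1Y_2,X_1,X_2).\qedhere
\]
\end{proof}

We will use Karamata's Tauberian theorem~\cite[Sec.~XIII.5]{Feller} in the following form. For a random variable $\tau\ge0$ and a constant $r>0$,
\begin{equation}\label{eq:tauber}
1-E(\cosh s)^{-\tau}\sim rs\ \ (s\downarrow0)\quad\Longrightarrow\quad\Pr(\tau>u)\sim r\sqrt{\frac2{\pi u}}\ \ (u\to\infty).
\end{equation}
Its application to stopped martingales follows Novikov~\cite{Nov}.

\begin{lemma}\label{lem:lower}
For every source on $G$ and every $L\ge C_G$,
\[
\liminf_{n\to\infty}\sqrt n\,\Pr(I_n>L)\ge\sqrt{2/\pi}\;(I_0-L)_+/\sigma .
\]
\end{lemma}

\begin{proof}
Assume $I_0>L$. Let $S_n=\zeta_1+\cdots+\zeta_n$. For a positive integer $x$, set $t_n=2^{-x-S_n}$ and $\tilde I_n=I(\Ht_{t_n}W_n)$. Take $x$ large enough that $\tilde I_0>L$. By Lemma~\ref{lem:heat}, $(\tilde I_n)$ is a submartingale. It satisfies
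\[
\tilde I_n\le I_n,\qquad\tilde I_n\le\sigma(x+S_n)_++C_G .
\]
Therefore $\tau=\inf\{n:\tilde I_n\le L\}$ is no later than the first visit of $S_n$ to $-x$. So $\tau<\infty$ almost surely, $S_{n\wedge\tau}\ge-x$, and $S_\tau$ is integrable by Fatou's lemma. The supermartingale $\sigma S_{n\wedge\tau}-\tilde I_{n\wedge\tau}$ is bounded below, so Fatou's lemma also gives
\[
r:=-ES_\tau\ge(\tilde I_0-L)/\sigma>0 .
\]
The martingale $e^{-sS_n}(\cosh s)^{-n}$ is bounded up to time $\tau$. By optional stopping and dominated convergence,
\[
1-E(\cosh s)^{-\tau}=E\big[(e^{-sS_\tau}-1)(\cosh s)^{-\tau}\big]\sim rs .
\]
Apply~\eqref{eq:tauber}, note that $\tau>n$ implies $I_n>L$, and let $x\to\infty$.
\end{proof}

\paragraph{Sources that are not flat}
The upper bounds in (i) follow from Theorem~\ref{thm:main}. By the Peter--Weyl theorem, $G$ is the inverse limit of a sequence of Lie quotients. Each quotient map sends $G^\circ$ onto the identity component. If the image of $W$ were flat in all these quotients, then $(X,Y)$ and $(X,Y\xi_{G^\circ})$ would have the same law. Hence some image $V=\chi W$, on a Lie group $M$, is not flat. In particular $\dim M\ge1$.

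Every open subgroup contains the identity component. This fact, data processing, and $h(A\xi_{M^\circ})\ge h(\xi_{M^\circ})$ give in turn
\begin{equation}\label{eq:compare}
\gamma(W_n)\ge b_{G^\circ}(W_n)\ge b_{M^\circ}(V_n)\ge I(V_n)-\log[M:M^\circ].
\end{equation}
A plus step only adds side information. Along the all-plus path we therefore have $\gamma(V_j)\ge b_{M^\circ}(V_j)\ge b_{M^\circ}(V)>0$. By Lemma~\ref{lem:inverse}, the jumps along this path are bounded away from zero, so $I(V_j)\to\infty$ on it. Fix $L\ge\max\{C_M,\ \epsilon+\log[M:M^\circ]\}$, and apply Lemma~\ref{lem:lower} to a node of this path with $I(V_j)>L$. That node is reached with probability $2^{-j}$, so~\eqref{eq:compare} gives $\liminf\sqrt nF_n(\epsilon)>0$. Since $F_n(2^{-N^\beta})\ge F_n(\epsilon)$ for large $n$, the proof is complete.\hfill$\Box$

\begin{remark}{\em
The proof shows that $(I_n)$ is uniformly integrable exactly when the source is flat. Indeed, flatness gives $EI_\infty=I_0$, and this equality gives $F_n(\epsilon)=o(n^{-1/2})$, which by (i) forces flatness. For connected abelian groups this is~\cite[Remark~4]{SGKW}.
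}\end{remark}

\subsection{Proof of Theorem~\ref{thm:simple}}

Here $\gamma(W_n)=I_n$ and $\kappa=0$. The case $I_0=0$ is trivial, so assume $I_0>0$ and put $\Lambda=\sqrt{2/\pi}\,I_0/\sigma$, the claimed limit.

\paragraph{Lower bound}
Take $L\ge\max\{\epsilon,C_G\}$ and apply Lemma~\ref{lem:lower} at every node of depth $k$. This gives $\liminf\sqrt nF_n(\epsilon)\ge\sqrt{2/\pi}\,E(I_k-L)_+/\sigma$. By Theorem~\ref{thm:main}, $I_k\to0$ in probability, so $E(I_k-L)_+=I_0-E\min\{I_k,L\}\to I_0$. Thus $\liminf\sqrt nF_n(\epsilon)\ge\Lambda$.

\paragraph{Upper bound}
For each fixed $\theta\in(0,\frac12)$, \eqref{eq:rough} gives
\begin{equation}\label{eq:FT}
F_n(\epsilon)\le\Pr\big(T\ge(1-2\theta)n\big)+o(n^{-1/2}).
\end{equation}
It therefore suffices to prove $\Pr(T>u)\sim\Lambda/\sqrt u$. By~\eqref{eq:tauber}, this follows from
\begin{equation}\label{eq:goal}
1-E(\cosh s)^{-T}\sim sI_0/\sigma\qquad(s\downarrow0).
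\end{equation}
The lower bound and~\eqref{eq:FT}, with $\theta\to0$, give $\liminf\sqrt u\Pr(T>u)\ge\Lambda$. With $\ell=\log\cosh s\sim s^2/2$, the left side of~\eqref{eq:goal} equals $\int_0^\infty e^{-v}\Pr(T>v/\ell)\,dv$. By Fatou's lemma it is at least $(1-o(1))\Lambda\sqrt{\pi\ell}\sim sI_0/\sigma$.

For the other direction, fix $0<\sigma'<\sigma$. We showed that $\gamma(\nu_k)\to0$, so $\nu_k\to\mu$ in total variation. By Lemma~\ref{lem:sharp}, there are $L'$ and $k'$ such that $\Delta_j>\sigma'$ whenever $I_j>L'$ and at least $k'$ minus signs have occurred. The wait for $k'$ minus signs has mean $2k'$. Together with~\eqref{eq:low}, this gives $E(T-T_{\sigma'})_+<\infty$. Using~\eqref{eq:laplace} with $\delta=\sigma'$ and with $s/\sigma'$ in place of $s$,
\[
1-E(\cosh s)^{-T}\le1-E(\cosh s)^{-T_{\sigma'}}+\ell\,E(T-T_{\sigma'})_+\le sI_0/\sigma'+O(s^2).
\]
Letting $s\to0$ and then $\sigma'\to\sigma$ proves~\eqref{eq:goal}.\hfill$\Box$

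\subsection{Proofs of the entropy inequalities}\label{s:lemmas}

For independent $A,B$ of finite entropy, let $\rho(A,B)=2h(AB)-h(A)-h(B)$. This depends only on the two laws. It dominates $h(AB)-h(A)$, $h(AB)-h(B)$ and $|h(A)-h(B)|$. Let $Y_x$ have law $P_{Y|X=x}$. Averaging over independent $x,x'\sim P_X$,
\begin{equation}\label{eq:rhoavg}
E\rho(Y_x,Y_{x'})=2\Delta(W),\qquad E\rho(Y_x,\xi_K)=a_K(W)+b_K(W).
\end{equation}
The entropic Ruzsa triangle inequality (cf.~\cite{Tao}) needs no commutativity: for independent $A,B,C$,
\[
h(AB)+h(B^{-1}C)\ge h(AB,B^{-1}C)=h(AC,B^{-1}C)\ge h(AC)+h(B).
\]
Thus $\rho(A,C)\le\rho(A,B)+\rho(B^{-1},C)$. Also $\rho(A,B)=\rho(B^{-1},A^{-1})$, and $\xi_K^{-1}$ has the law of $\xi_K$. It follows that, for open $K$,
\begin{equation}\label{eq:triangle}
|\rho(A,\xi_K)-\rho(\xi_K,B)|\le\rho(A,B).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Here $o(1)$ denotes a quantity bounded by a function of $\delta$ alone that vanishes as $\delta\to0$, and $\approx$ means total variation distance $o(1)$. By~\eqref{eq:rhoavg}, we can choose $B=Y_{x_0}$ with $E\rho(Y_x,B)\le2\delta$, and then an independent $A=Y_{x_1}$ with $\rho(A,B)\le2\delta$.

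As in~\cite{GMT} and~\cite[Proposition~2.9]{GKSW}, we start from a sublevel set of the lower semicontinuous function $\phi(g)=D(P_{gB}\|P_{AB})$. We have $E\phi(A)=h(AB)-h(B)\le2\delta$. For any $C$ independent of $B$,
\begin{equation}\label{eq:phi}
E\phi(C)=h(CB)-h(B)+D(P_{CB}\|P_{AB})\ge h(CB)-h(B)\ge h(C)-h(B).
\end{equation}
The set $S=\{\phi\le\sqrt\delta\}$ is compact, and $p:=\Pr(A\notin S)\le2\sqrt\delta$. In particular $\mu(S)>0$. Split $A$ according to membership in $S$, and apply~\eqref{eq:phi} to the part outside $S$. With $H_2$ the binary entropy,
\[
h(B)-2\delta\le h(A)\le H_2(p)+(1-p)\log\mu(S)+p\,h(B)+2\delta .
\]
So $h(\xi_S)\ge h(B)-o(1)$. By~\eqref{eq:phi} we also have $h(\xi_SB)\le h(B)+\sqrt\delta$. Hence $\rho(\xi_S,B)=o(1)$.

Next we turn $S$ into a subgroup, by the usual overlap argument for sets of very small doubling. The difference $h(\xi_SB)-h(\xi_S)$ is the mean of $D(P_{\xi_Sb}\|P_{\xi_SB})$ over $b\sim P_B$. So some $b$ has $\xi_Sb\approx\xi_SB$. Pinsker's inequality gives $sB\approx AB$ for every $s\in S$, and averaging gives $\xi_SB\approx AB$. Therefore $s^{-1}\xi_S\approx Bb^{-1}$ for every $s\in S$. Comparing two values of $s$, we find $\omega=o(1)$ such that
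\[
\|P_{g\xi_S}-P_{\xi_S}\|_{\rm TV}=1-\frac{\mu(gS\cap S)}{\mu(S)}\le\omega\qquad\text{for all }g\in M:=SS^{-1}.
\]
Assume $\omega<\frac12$. For $g,g'\in M$, the set $gg'S$ then meets $S$, which means $gg'\in M$. Thus $M$ is a compact subgroup. It has positive measure, so it is open. From $\int\mu(gS\cap S)\,d\mu(g)=\mu(S)^2$ we get $\mu(M)\le\mu(S)/(1-\omega)$.

Fix $s\in S$ and set $K=s^{-1}Ms$. Then $S\subseteq sK$, so $\rho(\xi_S,\xi_K)=\log(\mu(K)/\mu(S))=o(1)$. Three successive applications of~\eqref{eq:triangle} give
\[
\rho(\xi_K,B)=o(1),\qquad E\rho(Y_x,\xi_K)=o(1),\qquad E\rho(\xi_K,Y_x)=o(1).
\]
The middle estimate says that $a_K+b_K=o(1)$.

Finally, use Markov's inequality, \eqref{eq:tv} and its analogue for right cosets. For $x$ outside a set of probability $o(1)$, we obtain $g,g'$ with $g\xi_K\approx Y_x\approx\xi_Kg'$. The set $gK\cap Kg'$ then has measure above $\mu(K)/2$. For any $y$ in it, this set equals $y(K\cap y^{-1}Ky)$, which forces $y^{-1}Ky=K$. So $gK=yK\subseteq\Nm(K)$, and $\Pr(Y\in\Nm(K))=1-o(1)$.
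\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suction}]
(i) Let $\psi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$, and let $\Psi(u)=\psi(|u|)$. The function $\Psi$ is convex. The ratio $\psi(u)/u^2=\int_0^1\frac{1-s}{1+su}\,ds$ is decreasing, with values $1$, $\frac12$ and $2\log2-1>\frac13$ at $-1$, $0$ and $1$. Consequently $\Psi\le\psi\le3\Psi$, $\Psi(u)\le u^2/2$ and $\Psi(3u)\le9\Psi(u)$. By convexity, $\psi(u)\ge u/3$ for $u\ge1$, and $\Psi(r_1+r_2+r_3)\le3\sum_i\Psi(r_i)$.

Let $1+u$ and $1+v$ be the densities of $A$ and $B$. Put $\alpha=|h(A)|=\int\psi(u)\,d\mu$ and $\alpha'=|h(B)|$. Split $u=u_1+u_2$ with $u_2=u\,\ind\{u>1\}$. Then $\|u_1\|_2^2\le3\alpha$ and $\|u_2\|_1\le\min\{1,3\alpha\}$. Split $v$ in the same way. The density of $AB$ is $1+u*v$, where
\[
u*v=u_1*v_1+u_2*v+u_1*v_2 .
\]
By Cauchy--Schwarz, $\Psi(u_1*v_1)\le\frac92\alpha\alpha'$. By Jensen's inequality and $\Psi(0)=0$, we have $\int\Psi(u_2*v)\le\|u_2\|_1\int\Psi(v)\le3\alpha\alpha'$. Likewise $\int\Psi(u_1*v_2)\le3\alpha\alpha'$. Therefore $|h(AB)|\le9(\frac92+3+3)\alpha\alpha'\le100\alpha\alpha'$.

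(ii) Condition on $X_1,X_2$. Let $\alpha_j$ be the resulting entropy of $A_j$, and let $p_j$ be the probability that $A_j$ differs from a fixed mode $m_j$. Then $p_j\le\alpha_j$, $p_j\log(1/p_j)\le\alpha_j$ and $p_2H(A_2|A_2\ne m_2)\le\alpha_2$.

Reveal whether both variables miss their modes. If they do not both miss, then $A_2$ is determined when $A_1A_2=m_1m_2$, and has at most two possible values given any other product. Hence
\[
H(A_2|A_1A_2)\le H_2(p_1p_2)+(p_1+p_2)\log2+p_1\alpha_2\le(p_1+p_2)\log2+4\alpha_1\alpha_2,
\]
where we used $H_2(p)\le p\log(e/p)$. If $\alpha_1,\alpha_2\le2^{-10}$, then $p_j\log2\le\alpha_j/10$. Otherwise we use $H(A_2|A_1A_2)\le\min\{\alpha_1,\alpha_2\}\le2^{10}\alpha_1\alpha_2$. In both cases the entropy is at most $(\alpha_1+\alpha_2)/10+2^{10}\alpha_1\alpha_2$. Averaging gives $a/5+2^{10}a^2\le a/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
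We may assume $\Delta(W)\le\sigma$ along the sequence. Write $I=I(W)$. The plan is to show that two neighboring products locate the symbol up to the center of $G$, and then to bound the jump using the heat flow.

\emph{Step 1: Conjugacy classes move small sets.}
Let $Q\subset G$ be compact and disjoint from the center. Define the operator $M_g\varphi(z)=\int\varphi(y^{-1}gyz)\,d\mu(y)$ on $L^2(\mu)$. We claim that, uniformly in $g\in Q$,
\begin{equation}\label{eq:expand}
\langle M_g\ind_A,\ind_A\rangle=o(\mu(A))\qquad\text{as }\mu(A)\to0 .
\end{equation}
Ragozin's theorem~\cite{Rag} states that, on a simple group of dimension $d$, the $d$-fold convolution of an atomless conjugation-invariant measure is absolutely continuous. So for $g\in Q$, the map $\Theta_g(y_1,\ldots,y_d)=\prod_iy_i^{-1}gy_i$ sends $\mu^{\otimes d}$ to an absolutely continuous law. By Sard's theorem, almost every point of $G^d$ is then regular for $\Theta_g$.

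Given $\eta>0$, choose a compact set of regular points of measure at least $1-\eta$. By the implicit function theorem, $\Theta_{g'}$ sends the restriction of $\mu^{\otimes d}$ to this set to a measure whose density is bounded uniformly for $g'$ near $g$. Covering $Q$ by finitely many such neighborhoods gives a constant $C_\eta$ with
\[
\|M_g^d\varphi\|_2\le\eta\|\varphi\|_2+C_\eta\|\varphi\|_1,\qquad g\in Q .
\]
The operator $M_g$ is normal, since conjugation-invariant measures commute. For $\varphi=\ind_A/\sqrt{\mu(A)}$, the spectral theorem and Jensen's inequality give $|\langle M_g\varphi,\varphi\rangle|^d\le\|M_g^d\varphi\|_2\le\eta+C_\eta\sqrt{\mu(A)}$. This proves~\eqref{eq:expand}.

\emph{Step 2: The densities are typically of order $e^I$.}
Take three independent copies $(X_j,Y_j)$ of $W$, and let $f_x$ be the density of $Y_x$. Set $\iota_j=\log f_{X_j}(Y_j)$ and $\iota=\log(f_{X_1}*f_{X_2})(Y_1Y_2)$. Direct integration gives $Ee^{\iota-\iota_j}\le1$ for $j=1,2$. By Jensen's inequality, $E[\iota-\min\{\iota_1,\iota_2\}]\le\log2$. Since $E\iota=I-\Delta(W)$ and $E\min\{\iota_1,\iota_2\}=I-\frac12E|\iota_1-\iota_2|$,
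\begin{equation}\label{eq:tight1}
E|\iota_1-I|\le E|\iota_1-\iota_2|\le2\sigma+2 .
\end{equation}
Let $V=(X_1,X_2,X_3,Y_1Y_2,Y_2Y_3)$, and let $p_V$ be the conditional density of $Y_2$ given $V$. The two products are independent given $Y_2,X_1,X_2,X_3$, so the mutual information satisfies
\begin{equation}\label{eq:mi}
I(Y_2;V|X_2)\le2\Delta(W)\le2\sigma .
\end{equation}
This is the mean of $\log p_V(Y_2)-\iota_2$, whose negative part has mean at most one. Hence
\begin{equation}\label{eq:tight2}
E(\log p_V(Y_2)-I)_+\le4\sigma+3 .
\end{equation}

\emph{Step 3: $V$ locates $Y_2$ up to the center.}
As in the entropic Balog--Szemer\'edi--Gowers argument~\cite{Tao}, let $(Y_1',Y_2',Y_3')$ be a conditionally independent copy of $(Y_1,Y_2,Y_3)$ given $V$. With $\Xi=Y_2(Y_2')^{-1}$ we have
\[
Y_1'=Y_1\Xi,\qquad Y_3'=(Y_2^{-1}\Xi Y_2)Y_3 .
\]
Fix $r>0$ and let $A_x=\{y:|\log f_x(y)-I|\le r\}$, so that $\mu(A_x)\le e^{r-I}$. Let $\mathcal E$ be the event that $Y_1'\in A_{X_1}$, that $Y_3,Y_3'\in A_{X_3}$, and that $p_V(Y_2')\le e^{I+r}$. By~\eqref{eq:tight1} and~\eqref{eq:tight2}, $\Pr(\mathcal E^c)\le4(4\sigma+3)/r$.

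Given the three original copies, $\Xi$ has density $g\mapsto p_V(g^{-1}Y_2)$. On $\mathcal E$ we bound this by $e^{I+r}$, and then use the independence of the copies. With $l(g)=\Pr(Y_3\in A_{X_3},\,gY_3\in A_{X_3})$, this gives
\[
\Pr(\Xi\in Q,\mathcal E)\le e^{I+r}\int_Q\Pr(Y_1g\in A_{X_1})\,E\,l(Y_2^{-1}gY_2)\,d\mu(g)\le e^{2r}\sup_{g\in Q}E\,l(Y_2^{-1}gY_2).
\]
Since $0\le l\le1$ and $f_x\le e^{I+r}$ on $A_x$,
\[
E\,l(Y_2^{-1}gY_2)\le\|P_Y-\mu\|_{\rm TV}+e^{I+r}E\langle M_g\ind_{A_X},\ind_{A_X}\rangle .
\]
By~\eqref{eq:expand} and $\mu(A_x)\le e^{r-I}$, the right side tends to zero uniformly on $Q$. As $r$ is arbitrary, $\Pr(\Xi\in Q)\to0$. Thus the distance from $\Xi$ to the center tends to zero in probability. The same holds for its conjugate $(Y_2')^{-1}Y_2$.

Fix $t>0$. By~\eqref{eq:mi} and conditional independence,
\[
h(Y_2Z_t|X_2)\le h(Y_2Z_t|V,Y_2')+2\sigma\le h\big((Y_2')^{-1}Y_2Z_t\big)+2\sigma .
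\]
The center is finite, say of order $q$, and every weak limit of $(Y_2')^{-1}Y_2$ is supported on it. By semicontinuity, the last entropy has upper limit at most $h(Z_t)+\log q$. With~\eqref{eq:heat} we obtain, for every fixed integer $m\ge1$,
\begin{equation}\label{eq:coarse}
\liminf I(\Ht_{2^{-m}}W)\ge(m-2)\sigma-C_G-\log q .
\end{equation}

\emph{Step 4: Smoothing does not increase the jump.}
This is the Stam--Blachman argument~\cite{Stam,Blachman}, used on the circle in~\cite{Kesal}. We claim no novelty for it, and include it because left and right derivatives must be distinguished.

For a smooth positive density $f$, let $s^L(y)$ and $s^R(y)$ be the gradients at $v=0$ of $\log f(e^vy)$ and $\log f(ye^v)$. Then $s^L(y)=\Ad_ys^R(y)$. Under $f$, both have mean zero and the same mean square $J$, the Fisher information. For independent $A,B$ with such densities, differentiation of the convolution gives
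\[
s^L_{AB}(AB)=E[s_A^L(A)|AB],\qquad s^R_{AB}(AB)=E[s_B^R(B)|AB].
\]
Apply $\Ad_{AB}$ to the second identity and add the first:
\[
2s^L_{AB}(AB)=E\big[\Ad_A\big(s_A^R(A)+s_B^L(B)\big)\,\big|\,AB\big].
\]
Since $\Ad_A$ is an isometry, $4J(AB)\le J(A)+J(B)$.

Now let $A,B$ be any independent variables of finite entropy. The product $AZ_tBZ_t'$ has the law of $ABZ_{2t}$. De Bruijn's identity $\frac d{dt}h(AZ_t)=J(AZ_t)$ therefore gives, for $t>0$,
\[
\frac d{dt}\rho(AZ_t,BZ_t')=4J(AZ_tBZ_t')-J(AZ_t)-J(BZ_t')\le0 .
\]
All three entropies are continuous at $t=0$. So~\eqref{eq:rhoavg} and Lemma~\ref{lem:heat} yield
\[
\Delta(W)\ge\Delta(\Ht_tW)=I(\Ht_tW)-I(\Ht_{2t}(W^-))\ge I(\Ht_tW)-I(\Ht_{2t}W).
\]
Summing over $t=2^{-1},\ldots,2^{-m}$ gives $m\Delta(W)\ge I(\Ht_{2^{-m}}W)-C_G$. Apply~\eqref{eq:coarse}, divide by $m$, and let $m\to\infty$ to get $\liminf\Delta(W)\ge\sigma$.
\end{proof}

\section{Examples}\label{s:ex}

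On the rotation group $SO(3)$, Theorem~\ref{thm:simple} gives, for every source with $I_0>0$ and every fixed $\epsilon>0$,
\begin{equation}
F_n(\epsilon)\sim\frac{\sqrt{8/\pi}}{3\log2}\,\frac{I_0}{\sqrt n}\approx\frac{0.767\,I_0}{\sqrt{\log_2N}}.
\end{equation}
No formula in terms of $G$ and $I_0$ alone can hold on all connected Lie groups. On $SO(3)\times SU(3)$, take a source with one coordinate uniform and independent of everything else. That coordinate does not affect the conditional entropies, so the limit is that of Theorem~\ref{thm:simple} with $d=3$ or $d=8$, according to which coordinate is uniform.

The group $O(3)$ has two open subgroups, so its levels are $0$ and $\log2$. By Theorem~\ref{thm:dich}, a source on it polarizes polynomially fast in $N$ if its conditional densities depend only on the determinant. Every other source leaves a $\Theta((\log N)^{-1/2})$ fraction unpolarized. On a profinite group, such as the $p$-adic integers, all sources are flat. On the circle, the cosine channel simulated in~\cite{SGKW} is not flat, so the inverse-logarithmic trend observed there cannot persist.

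Finally, we show that the second term in~\eqref{eq:main} is needed. Let $G$ be the symmetric group on three letters and $K=\{e,(12)\}$, so that $\Nm(K)=K$. Given $N\ge2$, let $X$ be Bernoulli with parameter $p=N^{-2}$. Let $Y$ be uniform on $K$ if $X=0$, and uniform on $G$ if $X=1$. Then $I_0\le\log3$ and
\begin{equation}
1-\nu_k(K)=\tfrac23\big(1-(1-p)^{2^k}\big)\ge\tfrac23p .
\end{equation}
This exceeds $\frac14$ for $k\ge2n$, and every other proper subgroup has $\nu_k$-mass at most $\frac12$. Hence $\kappa\le2n$.

With probability at least $\frac12$ all the $X_j$ vanish, and then $U^N$ is uniform on $K^N$. At every index, each subgroup $K'\ne K$ therefore has
\[
a_{K'}+b_{K'}\ge\tfrac12\rho(\xi_K,\xi_{K'})\ge\tfrac12\log2 .
\]
For $K$ itself, consider an odd index, so that $U_{2j-1}=A_jB_j$ in~\eqref{eq:transform}, and condition additionally on $B_j$. With probability at least $p/3$, the first half of $X^N$ vanishes and $B_j\notin K$. On this event $A_j$ is conditionally uniform on $K$, so $A_jB_jK$ is equally likely to be either of two distinct cosets. Thus $a_K\ge\frac p3\log2$.

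For these sources, $F_n(2^{-N^\beta})\ge\frac12$ for all large $n$, although $I_0$ is bounded and $\kappa\le2n$. By contrast, the second term in~\eqref{eq:main} is polynomially small in $N$ once $\kappa\le cn/2$. In the worst case, a delay of order $\kappa$ recursion levels is therefore necessary at this threshold, even on a group with six elements.

\section*{AI Statement}
This manuscript, including its proofs, was produced by Claude, an AI system developed by Anthropic.

\end{document}
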